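\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\allowdisplaybreaks

\title{Finitely Many Arcs for Regular Extremals of Analytic Control-Constrained Problems Involving Real General Analytic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control problems with analytic data and memory kernels $t^{\alpha-1}A(t^\beta)$, where $A$ is a real convergent power series, $0<\alpha\le1$ and $\beta>0$. The control set is a polyhedron, or is defined by convex analytic inequalities with independent active gradients. We prove that every normal Pontryagin extremal with a piecewise continuous control that satisfies the strengthened Legendre condition consists of finitely many analytic arcs on the closed time interval. This covers every bounded optimal control of a control-affine, free-endpoint maximization problem with $L_{uu}<0$. At each end of an arc the extremal has an expansion in powers and logarithms. Near that end, one explicit summation method recovers it from the expansion at a geometric rate. No arithmetic condition on the orders and no transversality at the junctions are required. The main tool is a strong unique continuation theorem for nonlinear systems containing both left and right fractional integrals. Finiteness can fail if $\beta$ is not real or if $A$ is only smooth.
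\end{abstract}

\section{Introduction}

Pontryagin's principle expresses an optimal control through the state and an adjoint variable. When the control is constrained, the expression changes whenever a constraint becomes active or inactive. One then wants to assemble the solution arc by arc, which presupposes that the number of arcs is finite. Fuller's example \cite{Fu} shows that this can fail for polynomial data. For ordinary differential equations with a continuous, piecewise analytic feedback, finiteness goes back to Brunovsk\'y \cite{Br} and Sussmann \cite{Su}; see also \cite{PS}.

Maximum principles are now available for Caputo systems \cite{BB} and for singular Volterra equations \cite{LY,Mo}. Fernandez, \"Ozarslan and Baleanu \cite{FOB} unified many fractional operators by means of the kernels $t^{\alpha-1}A(t^\beta)$, and Nda\"irou and Torres \cite{NT,NT2} began the corresponding optimal control theory with a weak maximum principle for piecewise continuous controls. These works give the equations that extremals satisfy. Here we determine the structure of their solutions.

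The classical finiteness argument continues each analytic branch through a junction and then uses uniqueness for the initial value problem. Neither step survives in the presence of memory. The state depends on the whole past and the adjoint on the whole future, so there is no initial value problem. Moreover, the arcs are in general singular at the junctions and at both ends of the time interval. For a one-sided analytic Abel equation the singularity is described by a convergent series \cite{Lu}, but two-sided equations produce logarithms \cite{Gr}. They also produce small divisors: the integral $\int_t^1(s-t)^{\alpha-1}s^\gamma\,ds$ contains $t^{\gamma+\alpha}$ with $\sin\pi(\gamma+\alpha)$ in the denominator. As for corner expansions \cite{CDDM}, one cannot count on convergence.

We prove that finiteness nevertheless holds for all real orders $0<\alpha\le1$, $\beta>0$. We assume analytic data, convex control constraints that are affine or have independent active gradients, and a normal, piecewise continuous extremal satisfying the strengthened Legendre condition. There may be several controls, each state component may have its own kernel, and junctions may be tangential or simultaneous. We know of no earlier result of this kind. We do not obtain a bound on the number of arcs that is uniform over families of extremals, and we do not treat state constraints or bang-bang problems.

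The proof joins two known ideas. The first is Ilyashenko's \cite{Il}: a bounded holomorphic function on a quadratic domain in the variable $\log(1/t)$ is determined by its asymptotic expansion. Kaiser \cite{Ka} applied it to corner singularities. The second is the proof of Carleman estimates by subtracting a Taylor polynomial from a kernel \cite{Sa}. (For the fractional Laplacian, strong unique continuation is proved by other means in \cite{FF}.) The first idea needs a holomorphic solution, which we do not have until the switching is under control. The second uses power weights, which do not fit a quadratic domain. Our new step is to truncate the Taylor series of the kernel at a random index. This gives estimates that are uniform in exactly the weights of the quadratic domain.

Section~\ref{sec:pre} fixes notation and recalls the classical facts we need. In Section~\ref{sec:fund} we prove the uniform estimate (Lemma~\ref{lem:unif}) and the unique continuation theorem (Theorem~\ref{thm:uc}), and we deduce that switching cannot accumulate (Theorem~\ref{thm:local}). Section~\ref{sec:main} contains the finiteness theorem (Theorem~\ref{thm:main}), the summation theorem (Theorem~\ref{thm:sum}), examples, and an application to the calculus of variations (Corollary~\ref{cor:cv}).

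\section{Preliminaries}\label{sec:pre}

The time interval is $[0,b]$, and vectors carry the maximum norm.

\begin{definition}[See \cite{FOB}]\label{def:k}
A (real) \emph{general analytic kernel} is a function
\[
k(t)=t^{\alpha-1}A(t^\beta)=\sum_{\ell\ge0}a_\ell\,t^{\mu_\ell-1},\qquad \mu_\ell=\alpha+\ell\beta,
\]
where $0<\alpha\le1$, $\beta>0$, and $A(z)=\sum a_\ell z^\ell$ has real coefficients and radius of convergence greater than $b^\beta$. Its left and right integrals are
\[
Kg(t)=\int_0^tk(t-s)g(s)\,ds,\qquad K^*g(t)=\int_t^bk(s-t)g(s)\,ds .
\]
\end{definition}

\begin{remark}
In \cite{NT} these operators are written ${}^AI^{\alpha,\beta}_{0+}$ and ${}^AI^{\alpha,\beta}_{b-}$. The class contains the Riemann--Liouville, tempered and Prabhakar kernels with these orders, as well as $k\equiv1$.
\end{remark}

\begin{notation}
We fix kernels $k_0,\dots,k_n$ with orders $(\alpha_j,\beta_j)$ and put $\alpha_*=\min\alpha_j$. The letter $k$ denotes any one of them. Let $E$ be the additive semigroup generated by $1$ and all $\alpha_j,\beta_j$. It is a locally finite subset of $(0,\infty)$. A function $g$ has an \emph{expansion of order} $N\ge0$ if $g=P+O(t^N)$ as $t\downarrow0$, where $P$ is a finite linear combination of $1$ and the functions $t^\gamma\log^jt$, with $\gamma\in E$ and $j=0,1,\dots$. If this holds for every $N$, then $g$ has a unique \emph{full expansion}
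\begin{equation}\label{eq:full}
g(t)\sim g_0+\sum_{\gamma\in E}\sum_j g_{\gamma j}\,t^\gamma\log^jt ,
\end{equation}
where each inner sum is finite. We call $g$ \emph{flat} if $g=O(t^N)$ for every $N$.
\end{notation}

A function with an expansion of order $N$ either is $O(t^N)$ or has no zeros for small $t>0$. Expansions of order $N$ are preserved by products. By Taylor's formula, they also pass from a continuous function $Z$ to $\psi(t,Z(t))$ if $\psi$ is analytic at $(0,Z(0))$.

For $\mu=\mu_\ell$, write $(1\pm z)^{\mu-1}=\sum_ic_iz^i$. Then $|c_i|=\prod_{j=1}^i|1-\mu/j|$. The factors with $j\le\mu$ have product at most $e^\mu$, and each other factor is at most $e^{-\alpha/j}$. Hence
\begin{equation}\label{eq:binom}
|c_i|\le e^\mu\Big(\frac{1+\mu}{1+i}\Big)^\alpha\le e^{2\mu}(1+i)^{-\alpha}.
\end{equation}

We regard functions of $t\in(0,1)$ also as functions of the variables $\xi,\zeta>0$ given by
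\begin{equation}\label{eq:var}
\log\frac1t=\xi=\zeta+\sqrt{1+\zeta}-1 .
\end{equation}
Since $1\le\xi'(\zeta)\le3/2$, we have $t\le e^{-\zeta}\le t^{2/3}$. The map $\zeta\mapsto\xi$ takes the half-plane $\Re\zeta>0$ conformally onto the quadratic domain
\[
\mathcal D=\big\{X+\mathrm iY:\ X>0,\ |Y|<(2X+3)\sqrt{X^2+2X}\big\}.
\]
Indeed, if $\sqrt{1+\zeta}=a+\mathrm ia'$, then $a'^2=a^2+a-2-X$, $Y=(2a+1)a'$ and $\Re\zeta=X+1-a$. For fixed $X$, the number $|Y|$ increases with $a$ and reaches the stated bound at $a=X+1$.

Let $\HH$ be the algebra of bounded holomorphic functions of $\xi\in\mathcal D$, or equivalently of $\zeta$ in the half-plane, with the supremum norm. It contains each $t^\gamma$, $\gamma\ge0$, with norm one. It also contains every bounded holomorphic function on the disc $|t|<1$.

\begin{lemma}[Phragm\'en--Lindel\"of; cf.\ \cite{Il}]\label{lem:PL}
Let $h\in\HH$ and $\tau\ge0$. If $e^{\tau\zeta}h$ is bounded for $\zeta>0$, then $|e^{\tau\zeta}h|\le\|h\|_\HH$ for $\Re\zeta>0$.
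\end{lemma}

\begin{proof}
The function $e^{\tau\zeta}h$ is of exponential type and is bounded on the boundary of each of the two quadrants, so it is bounded in both. Its boundary values on the imaginary axis are at most $\|h\|_\HH$. The maximum principle for bounded functions on a half-plane gives the claim.
\end{proof}

Finally, for $\gamma>0$ let $\kappa_\gamma(\lambda)=0$ if $\lambda\le\gamma$, and
\[
\kappa_\gamma(\lambda)=\frac{\gamma}{2\sqrt\pi\,(\lambda-\gamma)^{3/2}}\exp\Big(-\frac{(2\lambda-3\gamma)^2}{4(\lambda-\gamma)}\Big)\quad\text{if }\lambda>\gamma .
\]
The classical formula $\int_0^\infty e^{-qy}\frac{\gamma}{2\sqrt\pi}y^{-3/2}e^{-\gamma^2/(4y)}dy=e^{-\gamma\sqrt q}$, with $q=1+\zeta$, gives
\begin{equation}\label{eq:laplace}
t^\gamma=\int_\gamma^\infty e^{-\lambda\zeta}\kappa_\gamma(\lambda)\,d\lambda .
\end{equation}

\section{Fundamental Properties}\label{sec:fund}

Near any instant, the Pontryagin system will take the following form, in which $t$ is the distance to that instant. Fix a small $d\in(0,1]$ and consider the operators
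\[
\mathsf Ug(t)=\int_0^tk(t\pm s)\Big(\frac st\Big)^\rho g(s)\,ds,\qquad
\mathsf Vg(t)=\int_t^dk(s\pm t)g(s)\,ds,
\]
with either sign and with $-1<\rho\le0$.

\begin{definition}
A \emph{local system} is a pair $(Z,v)$ of continuous real vector functions on $[0,d]$ such that
\begin{equation}\label{eq:loc}
Z=\phi+\mathcal Tv\quad\text{for small }t>0 .
\end{equation}
Here $\phi$ is analytic at $0$, and each entry of the matrix $\mathcal T$ is a finite sum of operators $g\mapsto\chi_1\mathsf U(\chi_2g)$ and $g\mapsto\chi_1\mathsf V(\chi_2g)$. The multipliers $\chi_1,\chi_2$ are power series in $t$ and $t^{\beta_0}$ that converge absolutely on $[0,d]$.
\end{definition}

\begin{lemma}[Gain of order]\label{lem:gain}
If $g$ is bounded and measurable and has an expansion of order $N$, then $\mathsf Ug$ and $\mathsf Vg$ have expansions of order $N'=N+\alpha_*/2$.
\end{lemma}

\begin{proof}
For $\mathsf U$, insert the expansions of $A$ and $g$ into
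\[
\mathsf Ug(t)=t^\alpha\int_0^1(1\pm r)^{\alpha-1}r^\rho A\big(t^\beta(1\pm r)^\beta\big)g(rt)\,dr .
\]

For $\mathsf V$, take an integer $M\ge N'$. Let $\tilde k$ be the sum of the terms of $k$ with $\mu_\ell>M+1$, extended by zero to negative arguments. It is of class $C^M$. Thus $\int_0^d\tilde k(s\pm t)g(s)\,ds$ is $C^M$ in $t$, while the same integral over $(0,t)$ is $O(t^M)$. It remains to consider, for a single $\mu=\mu_\ell$,
\begin{equation}\label{eq:Vseries}
\int_t^d(s\pm t)^{\mu-1}g(s)\,ds=\sum_{i\ge0}c_i\,t^i\int_t^ds^{\mu-1-i}g(s)\,ds .
\end{equation}

If $g=s^\gamma\log^js$, the last integrand has a primitive $s^{\gamma+\mu-i}Q_i(\log s)$, where $Q_i$ is a polynomial of degree at most $j+1$ with coefficients $O(1/(1+i))$. By \eqref{eq:binom}, $\sum|c_i|/(1+i)<\infty$. So \eqref{eq:Vseries} is a convergent power series in $t$ plus $t^{\gamma+\mu}$ times a polynomial in $\log t$.

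If $g=O(s^N)$, each term with $i\le N'$ is a constant times $t^i$ plus $O(t^{N+\mu})$, as one sees by writing $\int_t^d=\int_0^d-\int_0^t$. The remaining terms add up to at most
\[
C\sum_{i>N'}|c_i|\,t^i\int_t^\infty s^{N'-1-i}\,ds=Ct^{N'}\sum_{i>N'}\frac{|c_i|}{i-N'}=O(t^{N'}).\qedhere
\]
\end{proof}

For $\tau\ge0$, let $\FF_\tau$ be the space of continuous complex functions on $(0,1)$ for which $|g|_\tau=\sup e^{\tau\zeta}|g|$ is finite. Put
\[
\XX_\tau=\HH+\FF_\tau,\qquad \|y\|_\tau=\inf\{\|h\|_\HH+|g|_\tau:\ y=h+g\}.
\]
This is a Banach algebra of functions on $(0,1)$, because $|hg|_\tau\le\|h\|_\HH|g|_\tau$ and $|g\tilde g|_\tau\le|g|_\tau|\tilde g|_\tau$. Its norm dominates the supremum norm and equals it when $\tau=0$.

If $y=h+g$ is flat, then $e^{\tau\zeta}h$ is bounded for $\zeta>0$, so $|h|_\tau\le\|h\|_\HH$ by Lemma~\ref{lem:PL}. Therefore
\begin{equation}\label{eq:flat}
|y|_\tau\le\|y\|_\tau\qquad\text{for every flat }y\in\XX_\tau .
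\end{equation}

\begin{lemma}[Uniform estimate]\label{lem:unif}
Let $\mu=\mu_\ell$. The operators
\[
U_\ell g(t)=t^\mu\int_0^1(1\pm r)^{\mu-1}r^\rho g(rt)\,dr,\qquad
V_\ell g(t)=\int_t^1(s\pm t)^{\mu-1}g(s)\,ds
\]
have norm at most $C^{\ell+1}$ on $\HH$ and on every $\XX_\tau$, where $C$ is independent of $\ell$ and $\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: the operator $U_\ell$.} The substitution $t\mapsto rt$ translates $\xi$ to the right. It preserves $\mathcal D$, and it increases $\zeta$ on the real axis. Hence $U_\ell$ has norm at most $2^{\ell\beta}\int_0^1(1-r)^{\alpha-1}r^\rho dr$ on both $\HH$ and $\FF_\tau$.

\emph{Step 2: the operator $V_\ell$ on $\HH$.} For $g\in\HH$, $0<\theta<1$ and $\xi=X+\mathrm iY\in\mathcal D$, put
\[
V^\theta g(\xi)=\int_0^\xi e^{-\mu\eta}(1\pm\theta e^{\eta-\xi})^{\mu-1}g(\eta)\,d\eta
=\sum_ic_i\theta^ie^{-i\xi}\int_0^\xi e^{(i-\mu)\eta}g(\eta)\,d\eta .
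\]
The path runs horizontally from $0$ to $X$ and then vertically to $\xi$. On it $|e^{\eta-\xi}|\le1$, so the series converges locally uniformly. Its terms are holomorphic because $\mathcal D$ is simply connected.

For $|z|\le1$ we have $|1\pm z|\le2|1\pm\theta z|$, and so $|1\pm\theta z|^{\mu-1}\le2^{\ell\beta+1}|1\pm z|^{\alpha-1}$. Consequently
\[
|V^\theta g(\xi)|\le2^{\ell\beta+1}\|g\|_\HH\Big(\int_0^Xe^{-\alpha\eta}(1-e^{\eta-X})^{\alpha-1}d\eta+e^{-\alpha X}\int_0^{|Y|}|1\pm e^{\mathrm i\vartheta}|^{\alpha-1}d\vartheta\Big).
\]
The first integral is at most $1/\alpha$. The second term is at most $Ce^{-\alpha X}(1+|Y|)$, which is bounded on $\mathcal D$. As $\theta\uparrow1$, dominated convergence and Montel's theorem give a limit in $\HH$ with the same bound. On the real axis this limit is $V_\ell g$.

\emph{Step 3: the operator $V_\ell$ on $\FF_\tau$.} Let $|g|_\tau\le1$. Let $\sigma$ correspond to $s$ as $\zeta$ corresponds to $t$ in \eqref{eq:var}. By \eqref{eq:laplace}, $s^{-1}e^{-\lambda\sigma}\kappa_1(\lambda)$ is a probability density on $[1,\infty)$. Let $\Lambda_0=0,\Lambda_1,\Lambda_2,\dots$ be the random walk whose independent steps have this density, and let $\mathbb E_\sigma$ denote expectation. Then
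\[
(t/s)^i=\mathbb E_\sigma\,e^{-\Lambda_i(\zeta-\sigma)},\qquad \Lambda_{i+1}\ge\Lambda_i+1 .
\]
Put $\varrho(\sigma)=e^{-\mu\xi(\sigma)}\xi'(\sigma)\le\frac32e^{-\alpha\sigma}$. The binomial series gives
\[
V_\ell g(\zeta)=\int_0^\zeta\varrho(\sigma)g(\sigma)\,\mathbb E_\sigma\sum_{i\ge0}c_i\,e^{-\Lambda_i(\zeta-\sigma)}\,d\sigma .
\]
We stop the series when the walk reaches $\tau$, and define
\[
h(\zeta)=\int_0^\infty\varrho(\sigma)g(\sigma)\,\mathbb E_\sigma\sum_{i:\,\Lambda_i<\tau}c_i\,e^{-\Lambda_i(\zeta-\sigma)}\,d\sigma .
\]

Let $\omega(a)=\sum_{j\ge0}(1+j)^{-\alpha}e^{-j|a|}$. For every path of the walk and every $a>0$,
\begin{equation}\label{eq:walk}
\sum_{\Lambda_i\ge\tau}|c_i|e^{-(\Lambda_i-\tau)a}\le e^{2\mu}\omega(a),\qquad
\sum_{\Lambda_i<\tau}|c_i|e^{-(\tau-\Lambda_i)a}\le e^{2\mu}\omega(a).
\end{equation}
Indeed, on either side of $\tau$ the distances $|\Lambda_i-\tau|$, listed in increasing order, are at least $0,1,2,\dots$. So \eqref{eq:walk} follows from \eqref{eq:binom} and the rearrangement inequality.

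Since $|g(\sigma)|\le e^{-\tau\sigma}$, the second bound in \eqref{eq:walk} gives
\[
|h(\zeta)|\le e^{2\mu}\int_0^\infty\varrho(\sigma)\omega(\sigma)\,d\sigma\qquad(\Re\zeta>0).
\]
For real $\zeta$, the difference $V_\ell g-h$ consists of the terms with $\sigma<\zeta$ and $\Lambda_i\ge\tau$, minus the terms with $\sigma>\zeta$ and $\Lambda_i<\tau$. In both cases
\[
e^{\tau\zeta}e^{-\tau\sigma}e^{-\Lambda_i(\zeta-\sigma)}=e^{-|\Lambda_i-\tau|\,|\zeta-\sigma|}.
\]
Hence \eqref{eq:walk} yields
\[
e^{\tau\zeta}|V_\ell g(\zeta)-h(\zeta)|\le e^{2\mu}\int_0^\infty\varrho(\sigma)\omega(\zeta-\sigma)\,d\sigma .
\]
The function $\omega-1$ is integrable on $\R$, because $\sum_{j\ge1}(1+j)^{-\alpha}/j<\infty$. The last two integrals are therefore bounded by a constant depending only on $\alpha$. By dominated convergence $h$ is holomorphic. Thus $h\in\HH$, $V_\ell g-h\in\FF_\tau$, and $\|V_\ell g\|_\tau\le Ce^{2\mu}$.
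\end{proof}

\begin{theorem}[Strong unique continuation]\label{thm:uc}
Let $(Z,v)$ be a local system, and let $F$ and $\varphi$ be vector functions analytic at $(0,Z(0))$. Suppose that $\varphi(t,Z(t))$ is flat and that
\begin{equation}\label{eq:ineq}
|v(t)-F(t,Z(t))|\le|\varphi(t,Z(t))|\quad\text{for small }t>0 .
\end{equation}
Then $\varphi(t,Z(t))=0$ for small $t>0$. Moreover, if $\psi$ is analytic at $(0,Z(0))$, then $t\mapsto\psi(\delta t,Z(\delta t))$ belongs to $\HH$ for all small $\delta>0$.
\end{theorem}

\begin{proof}
We first rescale. If $g_\delta(t)=g(\delta t)$, then for $0<t<1$,
\[
\mathsf Ug(\delta t)=\sum_\ell a_\ell\delta^{\mu_\ell}U_\ell g_\delta(t),\qquad
\mathsf Vg(\delta t)=\sum_\ell a_\ell\delta^{\mu_\ell}V_\ell g_\delta(t)+\int_\delta^dk(s\pm\delta t)g(s)\,ds .
\]
For bounded $g$, the last integral is holomorphic in $|t|<1$. As $\delta\to0$ it tends to the constant $\int_0^dkg$, uniformly on that disc. Indeed, $|k(s\pm\delta t)|\le C(s-\delta)^{\alpha-1}$, so the part $s<\varepsilon$ is $O(\varepsilon^\alpha)$, while on $[\varepsilon,d]$ the integrand converges uniformly. The rescaled multipliers $\chi_1,\chi_2$ also tend to constants in $\HH$.

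Put
\[
W(t)=Z(\delta t)-Z(0),\quad \Delta(t)=v(\delta t)-F(\delta t,Z(\delta t)),\quad y(t)=\varphi(\delta t,Z(\delta t)).
\]
Equation \eqref{eq:loc} says that $W$ is a fixed point of the map
\begin{equation}\label{eq:fix}
\widetilde W\longmapsto\phi_\delta+\mathcal T_\delta\big[F(\delta t,Z(0)+\widetilde W)+\Delta\big].
\end{equation}
Here $\phi_\delta$ and $\Delta$ are regarded as given functions, and $\|\phi_\delta\|_\HH\to0$ as $\delta\to0$. By Lemma~\ref{lem:unif}, $\mathcal T_\delta$ has norm at most $C\delta^{\alpha_*}$ on $\HH$ and on every $\XX_\tau$, for all $\delta$ below a threshold independent of $\tau$.

Substitute elements of any of these algebras into the Taylor series of $F$ and $\varphi$. We find $R,M>0$, independent of $\tau$ and of $\delta\le R$, such that the map $\widetilde W\mapsto F(\delta t,Z(0)+\widetilde W)$ is bounded by $M$ and is $M$-Lipschitz on the ball $\|\widetilde W\|\le R$. Since $\varphi(0,Z(0))=0$, we may also require
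\[
\|\varphi(\delta t,Z(0)+\widetilde W)\|\le M(\delta+\|\widetilde W\|)
\]
on that ball. Let $\varepsilon_\delta=\|\phi_\delta\|_\HH+C\delta^{\alpha_*}(M+1)$. Fix $\delta$ so small that \eqref{eq:ineq} holds on $(0,\delta)$ and
\[
\varepsilon_\delta\le R,\quad C\delta^{\alpha_*}M\le\tfrac12,\quad M(\delta+\varepsilon_\delta)\le\tfrac12,\quad \sup|W|\le R,\quad\sup|y|\le1 .
\]

We claim that, for every $\tau\ge0$,
\begin{equation}\label{eq:boot}
|y|_\tau\le1\quad\Longrightarrow\quad|y|_\tau\le\tfrac12 .
\end{equation}
If $|y|_\tau\le1$, then $\|\Delta\|_\tau\le|\Delta|_\tau\le1$ by \eqref{eq:ineq}. So \eqref{eq:fix} is a contraction of the ball of radius $R$ in $\XX_\tau$, and its fixed point has norm at most $\varepsilon_\delta$. It is also a contraction of the larger ball of radius $R$ in $\XX_0$, where its fixed point is $W$. Hence $\|W\|_\tau\le\varepsilon_\delta$ and $\|y\|_\tau\le1/2$. Now \eqref{eq:flat} proves \eqref{eq:boot}.

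Because $y$ is flat, $\tau\mapsto\sup e^{\tau\zeta}|y|$ is a finite convex function on $\R$, hence continuous. It is at most $1$ at $\tau=0$. By \eqref{eq:boot}, it is at most $1/2$ for all $\tau\ge0$. Letting $\tau\to\infty$ gives $y=0$ on $(0,1)$.

It follows that $\Delta=0$. The contraction argument then works in $\HH$ and gives $\|W\|_\HH\le\varepsilon_\delta$. For small $\delta$ we may substitute $W$ into the Taylor series of $\psi$, which proves the last assertion.
\end{proof}

\begin{theorem}[No accumulation of switchings]\label{thm:local}
Let $(Z,v)$ be a local system. Suppose that $F_1,\dots,F_q$ are analytic at $(0,Z(0))$ and that
\[
v(t)\in\{F_1(t,Z(t)),\dots,F_q(t,Z(t))\}\quad\text{for small }t>0 .
\]
Then there is one index $i$ with $v(t)=F_i(t,Z(t))$ for all small $t>0$. If $\psi$ is analytic at $(0,Z(0))$, then $\psi(t,Z(t))$ has a full expansion, and it vanishes for small $t$ if this expansion is zero. Furthermore, $\psi(\delta t,Z(\delta t))\in\HH$ for small $\delta$.
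\end{theorem}

\begin{proof}
Suppose that $Z$ has an expansion of order $N$, as it does for $N=0$. Then so does each $v_i=F_i(t,Z)$. Call $i$ and $j$ equivalent if $v_i-v_j=O(t^N)$. On some interval $(0,\varepsilon)$, functions with inequivalent indices are nowhere equal. To each equivalence class $\mathcal C$ associate the set
\[
\{t\in(0,\varepsilon):\ v(t)=v_i(t)\text{ for some }i\in\mathcal C\}.
\]
These finitely many sets are disjoint and relatively closed, and they cover $(0,\varepsilon)$. So one of them is the whole interval. For $i$ in that class, $v=v_i+O(t^N)$. By Lemma~\ref{lem:gain} and \eqref{eq:loc}, $Z$ has an expansion of order $N+\alpha_*/2$. By induction it has a full expansion, and so does $\psi(t,Z)$.

Now take $N$ so large that two indices are equivalent only if $v_i-v_j$ is flat. Let $\mathcal C$ be the class selected above and fix $i\in\mathcal C$. Theorem~\ref{thm:uc} applies with $F=F_i$ and $\varphi=(F_j-F_i)_{j\in\mathcal C}$. It gives $v=v_i$ for small $t$, and also the assertion about $\HH$. Finally, if $\psi(t,Z)$ is flat, apply Theorem~\ref{thm:uc} with $F=F_i$ and $\varphi=\psi$.
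\end{proof}

\section{Main Results}\label{sec:main}

Let $K=\operatorname{diag}(K_1,\dots,K_n)$ consist of the left integrals with kernels $k_1,\dots,k_n$. Let $w(t)=k_0(b-t)$, and assume that the analytic factor $A_0$ of $k_0$ is positive on $[0,b^{\beta_0}]$. This includes the weight used in \cite{NT}, when that factor is positive, and the weight $w\equiv1$. We consider the problem
\begin{equation}\label{eq:P}
\begin{gathered}
\mathcal J[u]=\int_0^bw(t)L(t,x(t),u(t))\,dt\longrightarrow\max,\\
x=x_0+K f(\cdot,x,u),\qquad u(t)\in\Omega=\{u\in\R^m:\ G_1(u)\le0,\dots,G_r(u)\le0\}.
\end{gathered}
\end{equation}
Controls are bounded and measurable, and states are continuous. The state equation is the integral form of the Caputo-type equation of \cite{FOB,NT}. Throughout this section we assume:
\begin{itemize}
\item[(H1)] $f$ and $L$ are real analytic on a neighbourhood of $[0,b]\times\R^n\times\R^m$;
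\item[(H2)] the $G_i$ are convex and real analytic, and either all of them are affine, or the gradients of the active ones are linearly independent at every point of $\Omega$.
\end{itemize}
The unconstrained case $r=0$ is allowed.

\begin{notation}
We write $H(t,x,p,u)=L(t,x,u)+p\cdot f(t,x,u)$ and $Sg=w^{-1}K^*(wg)$.
\end{notation}

\subsection{Regular extremals}

\begin{definition}\label{def:ext}
A (normal) \emph{extremal} is a triple $(x,p,u)$, with $x,p$ continuous and $u$ a control with values in $\Omega$, such that for some $\nu\in\R^n$,
\begin{gather}
x=x_0+Kf,\qquad p=\nu+SH_x,\label{eq:ham}\\
H_u\cdot(\tilde u-u(t))\le0\quad\text{for all }\tilde u\in\Omega\text{ and almost all }t.\label{eq:vi}
\end{gather}
It is \emph{regular} if $u$ is piecewise continuous and $H_{uu}$ is negative definite along the extremal, including at all one-sided limits in $[0,b]$.
\end{definition}

For $\Omega=\R^m$, $\nu=0$ and equal kernels, this is the integral form of the normal weak principle of \cite{NT}, whose adjoint variable is $wp$. When all the kernels equal $k_0$, we have $x(b)=x_0+\int_0^bwf$, and $\nu$ plays the role of a terminal multiplier. The next two lemmas use standard arguments.

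\begin{lemma}\label{lem:opt}
Every optimal control $u$ of \eqref{eq:P} belongs to an extremal with $\nu=0$. If an extremal satisfies $H_{uu}(t,x(t),p(t),\tilde u)<0$ for all $t\in[0,b]$ and $\tilde u\in\Omega$, then its control is continuous after a change on a null set, and the extremal is regular.
\end{lemma}

\begin{proof}
We have $|k_j(t)|\le Ct^{\alpha_*-1}$, and $w(t)$ is comparable to $(b-t)^{\alpha_0-1}$. Hence $K$ and $S$ map bounded functions to continuous ones. If $M$ is a bounded matrix function, the Beta integral shows that the $i$th powers of $KM$ and $SM$ have norm at most $C^i/\Gamma(i\alpha_*)$. So $I-KM$ and $I-SM$ are invertible on continuous functions. In particular, $p=S(L_x+f_x^{\top}p)$ has a continuous solution.

Let $\tilde u$ be a control with values in $\Omega$ and put $h=\tilde u-u$. By the implicit function theorem, the state for $u+\varepsilon h$ exists for small $\varepsilon$, and its derivative $\eta$ at $\varepsilon=0$ satisfies $\eta=K(f_x\eta+f_uh)$. Fubini's theorem gives $\int wH_x\cdot\eta=\int w\,p\cdot(f_x\eta+f_uh)$. Therefore
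\begin{equation}\label{eq:dJ}
\mathcal J'[u]h=\int_0^bw\,(L_x\cdot\eta+L_u\cdot h)\,dt=\int_0^bw\,H_u\cdot h\,dt .
\end{equation}
Since $\Omega$ is convex, this is nonpositive for every $\tilde u$, and \eqref{eq:vi} follows.

Under the concavity assumption, \eqref{eq:vi} shows that $u(t)$ is almost everywhere the unique maximizer of $H(t,x(t),p(t),\cdot)$ on the compact convex set $\Omega\cap\{|\tilde u|\le\|u\|_\infty\}$. This maximizer depends continuously on $t$.
\end{proof}

\begin{lemma}[Finitely many branches; cf.\ \cite{FP}]\label{lem:branch}
Let $(x,p,u)$ be a regular extremal and $t_*\in[0,b]$. For each side of $t_*$ there are finitely many maps $\mathsf u_I$, analytic at $(t_*,x(t_*),p(t_*))$, such that $u(t)$ is one of the values $\mathsf u_I(t,x(t),p(t))$ for every $t\ne t_*$ close to $t_*$ on that side.
\end{lemma}

\begin{proof}
Let $u_*$ be the one-sided limit of $u$. By continuity, \eqref{eq:vi} holds at every $t$ under consideration. By (H2), the normal cone to $\Omega$ is generated by the gradients of the active constraints. So Carath\'eodory's theorem gives a set $I=I(t)$, with the vectors $\nabla G_i(u(t))$, $i\in I$, independent, and multipliers $\eta_i\ge0$ such that
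\begin{equation}\label{eq:kkt}
H_u-\sum_{i\in I}\eta_i\nabla G_i(u)=0,\qquad G_i(u)=0\quad(i\in I).
\end{equation}
We need only consider the sets $I$ that occur arbitrarily close to $t_*$. For such a set, the constraints in $I$ are active at $u_*$, and by (H2) their gradients are independent there. Hence, along the times at which $I$ occurs, the multipliers converge to some $\eta^*\ge0$.

At the limit point, $H_{uu}-\sum\eta_i^*\nabla^2G_i$ is negative definite and the gradients are independent. So the Jacobian of \eqref{eq:kkt} with respect to $(u,\eta)$ is invertible. The analytic implicit function theorem provides $\mathsf u_I$.
\end{proof}

\subsection{Finiteness of the number of arcs}

\begin{theorem}[Structure of regular extremals]\label{thm:main}
Let $k_0,\dots,k_n$ be as in Definition~\ref{def:k}, with $A_0>0$ on $[0,b^{\beta_0}]$, and assume \textup{(H1)} and \textup{(H2)}. For every regular extremal there is a finite partition $0=t_0<t_1<\dots<t_N=b$ with the following properties.
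\begin{itemize}
\item[\textup{(i)}] On each arc $(t_{i-1},t_i)$, the functions $x,p,u$ are real analytic and the set of active constraints is constant.
\item[\textup{(ii)}] At each end of each arc, $x,p,u$ have full expansions \eqref{eq:full} in the distance to that end.
\item[\textup{(iii)}] Let $\psi(t,x,p,u)$ be a scalar function, analytic near the closure of the graph of the extremal. On each arc, either $\psi$ vanishes identically along the extremal, or it has finitely many zeros and a nonzero expansion at both ends.
\end{itemize}
\end{theorem}

\begin{proof}
Put $z=(x,p)$ and $\mathsf v=(f,H_x,u)$, evaluated along the extremal.

\emph{Step 1: reduction to a local system.} Fix $t_*\in[0,b]$. For a function $g$ on $[0,b]$, extended by zero, write $g_\pm(t)=g(t_*\pm t)$ for $t>0$. For a single kernel, and on the sides of $t_*$ that lie in $[0,b]$,
\[
(Kg)_+(t)=\int_0^tk(t-s)g_+(s)\,ds+\int_0^{t_*}k(t+s)g_-(s)\,ds,\qquad
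(Kg)_-(t)=\int_t^{t_*}k(s-t)g_-(s)\,ds .
\]
The formulas for $K^*$ are obtained by exchanging the subscripts $+$ and $-$ and replacing the upper limit $t_*$ by $b-t_*$. If $g$ is integrable, the parts of these integrals with $s>d$ are analytic at $t=0$. After splitting the integral of $k(t+s)$ at $s=t$, the remaining parts are operators of type $\mathsf U$ and $\mathsf V$ with $\rho=0$.

It remains to account for the weight in $S$. If $t_*<b$, then $w$ and $1/w$ are analytic at $t_*$ and serve as multipliers. If $t_*=b$, then
\[
(Sg)_-(t)=\frac1{A_0(t^{\beta_0})}\int_0^tk(t-s)\Big(\frac st\Big)^{\alpha_0-1}A_0(s^{\beta_0})g_-(s)\,ds ,
\]
which has the form $\chi_1\mathsf U(\chi_2g_-)$ with $\rho=\alpha_0-1$.

By \eqref{eq:ham}, $Z=(z_+,z_-)$ and $v=(\mathsf v_+,\mathsf v_-)$ therefore form a local system for small $d$. At $t=0$ we use one-sided limits, and if $t_*\in\{0,b\}$ we keep only the side that exists. By Lemma~\ref{lem:branch}, Theorem~\ref{thm:local} applies, with one $F_i$ for each choice of a branch on each side.

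Consequently, on each side of $t_*$ a single branch $\mathsf u_I$ gives the control near $t_*$. Every analytic function of $(t,x,p,u)$ then has a full expansion on that side. Near $t_*$ it vanishes identically if the expansion is zero, and it has no zeros otherwise. This applies in particular to each $G_i(u)$.

\emph{Step 2: analyticity on a branch.} Let $c\in(0,b)$ be a point near which $\mathsf v=F(t,z)$ for one analytic map $F$. Let $Q$ be the complex disc $|t-c|<\delta$, and write
\[
Kf(t)=\int_0^{c-\delta}k(t-s)f\,ds+\int_{c-\delta}^tk(t-s)f\,ds .
\]
As in the proof of Theorem~\ref{thm:uc}, the first term is holomorphic on $Q$, and its uniform distance from $Kf(c)$ tends to zero with $\delta$. The second integral, taken along the segment from $c-\delta$ to $t$, defines an operator of norm $O(\delta^\alpha)$ on the bounded holomorphic functions on $Q$. The same bound holds on the bounded continuous functions on $Q\cap\R$. We split $SH_x$ at $c+\delta$ in the same way, using that $w$ is analytic and nonzero at $c$.

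For small $\delta$, system \eqref{eq:ham} thus becomes a fixed point equation for a contraction on a ball of fixed radius about the constant $z(c)$, in both spaces. By uniqueness, $z$ is the restriction of the holomorphic fixed point. Hence $z$ and $u$ are analytic at $c$.

\emph{Step 3: compactness.} By Steps 1 and 2, every $t_*\in[0,b]$ has a neighbourhood in which, on each side of $t_*$, the extremal is analytic and the active set is constant. Finitely many such neighbourhoods cover $[0,b]$. Their centres, together with $0$ and $b$, form the required partition, and (i) and (ii) follow. If $\psi$ does not vanish identically on an arc, then by analyticity it does not vanish identically near either end. Step 1 shows that its expansions there are nonzero, so its zeros cannot accumulate at the ends. This proves (iii).
\end{proof}

\begin{corollary}\label{cor:affine}
Under the standing assumptions, suppose that $f$ is affine in $u$ and that $L_{uu}$ is negative definite. Then every optimal control of \eqref{eq:P} is, after a change on a null set, continuous and made of finitely many analytic arcs, on each of which the set of active constraints is constant.
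\end{corollary}

\begin{proof}
Here $H_{uu}=L_{uu}$, so Lemma~\ref{lem:opt} and Theorem~\ref{thm:main} apply.
\end{proof}

\subsection{Summation of the expansions}

We have not claimed that the expansions converge. The next result shows that they determine the extremal constructively in any case. The method is Borel--Laplace summation in the variable $\zeta$, in the spirit of \'Ecalle's treatment of Dulac series \cite{Ec}. For $0<\gamma<\tau$, we replace $t^\gamma\log^jt$ by
\[
e^\tau_{\gamma j}(t)=\int_\gamma^\tau\min(1,\tau-\lambda)\,e^{-\lambda\zeta}\,\partial_\gamma^j\kappa_\gamma(\lambda)\,d\lambda .
\]
These functions depend neither on the problem nor on the kernels.

\begin{theorem}[Geometric summation]\label{thm:sum}
In the setting of Theorem~\ref{thm:main}, let $t_*$ be an end of an arc and let $\delta>0$ be small enough. Let $h(t)$ be a component of $(x,p,u)(t_*\pm\delta t)$, with the sign pointing into the arc, and let $h_0,h_{\gamma j}$ be the coefficients of its full expansion. There is a constant $C$ such that
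\[
\Big|h(t)-h_0-\sum_{\gamma<\tau}\sum_jh_{\gamma j}\,e^\tau_{\gamma j}(t)\Big|\le C\,t^{2(\tau-2)/3}
\qquad\text{for all }\tau\ge2\text{ and }0<t\le\tfrac12 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:local} and Step 1 above, $h\in\HH$. We use the Paley--Wiener theorem: a function in the Hardy space $H^2$ of the half-plane $\Re\zeta>0$ is the Laplace transform of a function in $L^2(0,\infty)$. Let $\Theta\in L^2(0,\infty)$ have transform $(h-h_0)/(1+\zeta)$.

The function $\partial_\gamma^j\kappa_\gamma$ is smooth, decays exponentially and vanishes on $(0,\gamma]$. Differentiating \eqref{eq:laplace} shows that its transform is $t^\gamma\log^jt$, which therefore lies in $\HH$. The sum
\[
B=\sum_{\gamma,j}h_{\gamma j}\,\partial_\gamma^j\kappa_\gamma
\]
is locally finite. Let $B_M$ be its part with $\gamma\le M$. The remainder
\[
R_M=h-h_0-\sum_{\gamma\le M}\sum_jh_{\gamma j}t^\gamma\log^jt
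\]
belongs to $\HH$ and is $O(t^M)$. By Lemma~\ref{lem:PL}, $e^{M\zeta}R_M\in\HH$. Hence $R_M/(1+\zeta)$ is the transform of a function that vanishes on $(0,M)$. It is also the transform of $\Theta-e^{-\lambda}*B_M$, and $B_M=B$ on $(0,M)$. Since $M$ is arbitrary, $\Theta=e^{-\lambda}*B$. Thus $\Theta(0)=0$ and $B=\Theta'+\Theta$.

Put $\chi(\lambda)=\min(1,\max(0,\tau-\lambda))$. Integration by parts gives
\[
\sum_{\gamma<\tau}\sum_jh_{\gamma j}e^\tau_{\gamma j}
=\int_0^\infty\chi\,e^{-\lambda\zeta}B\,d\lambda
=\int_0^\infty\big((1+\zeta)\chi-\chi'\big)e^{-\lambda\zeta}\Theta\,d\lambda .
\]
On the other hand, $h-h_0=(1+\zeta)\int_0^\infty e^{-\lambda\zeta}\Theta\,d\lambda$. The difference is at most
\[
(2+\zeta)\int_{\tau-1}^\infty e^{-\lambda\zeta}|\Theta|\,d\lambda\le\frac{2+\zeta}{\sqrt{2\zeta}}\,\|\Theta\|_{L^2}\,e^{-(\tau-1)\zeta}.
\]
For $t\le1/2$ the variable $\zeta$ is bounded away from zero, so this is at most $Ce^{-(\tau-2)\zeta}\le Ct^{2(\tau-2)/3}$.
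\end{proof}

The coefficients of the expansion are not purely local quantities. Through the memory terms they depend on the whole extremal.

\begin{example}
Take $b=1$, $w\equiv1$, $k_1=k_2=t^{-1/2}$, $x_0=0$, $f=(1,u)$, $L=x_1x_2-u^2/2$ and $\Omega=[1,\infty)$. Then $x_1=2\sqrt t$, the functional is strictly concave in $u$, and the optimal control is $u=\max(1,p_2)$, where
\[
p_2(t)=\int_t^1\frac{2\sqrt s}{\sqrt{s-t}}\,ds=2\sqrt{1-t}+2t\log\big(1+\sqrt{1-t}\big)-t\log t .
\]
The function $p_2$ is concave, with $p_2(0)=2$ and $p_2(1)=0$, so there is exactly one junction $t_1$. The control contains a logarithm at $0$, and $x_2$ contains a term $(t-t_1)^{3/2}$ to the right of $t_1$. Thus the arcs need not extend analytically to their ends, and the logarithms in \eqref{eq:full} are needed.
\end{example}

\begin{example}
Corollary~\ref{cor:affine} fails under each of the following changes. In all three cases $w\equiv1$.
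\begin{itemize}
\item \emph{Non-real $\beta$}, which the definitions in \cite{FOB,NT} allow. Take $A(z)=1+z$, $f=1$ and $x_0=0$, and regard the complex state as a vector in $\R^2$. With $L=-(u-\Im x)^2$ and $\Omega=[0,\infty)$, the optimal control is
\[
u(t)=\max\Big(0,\ \Im\frac{t^{\alpha+\beta}}{\alpha+\beta}\Big).
\]
Its junctions accumulate at $0$ for every non-real $\beta$ with $\Re\beta\ge0$.
\item \emph{Smooth, non-analytic $A$.} Let $\theta(t)=e^{-1/t}\sin(1/t)$, $\alpha=1/2$, $\beta=1$ and $A(t)=\frac12+\sqrt t\,\theta'(t)$. With $f=1$ and $x_0=0$, the state is $x=\sqrt t+\theta$. For $L=-(u-x^2+t)^2$ and $\Omega=[0,\infty)$, the optimal control $u=\max(0,\theta(2\sqrt t+\theta))$ has infinitely many junctions.
\item \emph{Vanishing $L_{uu}$.} Fuller's problem \cite{Fu} is the case $k_1=k_2\equiv1$, $f=(x_2,u)$, $L=-x_1^2$, $\Omega=[-1,1]$, with $x_0\ne0$ and $b$ large.
\end{itemize}
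\end{example}

\subsection{Calculus of variations}

Let all the kernels equal $k_0$, and let $m=n$ and $f=u$, so that $u$ is the Caputo-type derivative of $x$. We add a constraint on this derivative to the fixed-endpoint problem of \cite{NT}:
\begin{equation}\label{eq:cv}
\int_0^bw\,L(t,x,u)\,dt\longrightarrow\max,\qquad x=x_0+Ku,\quad x(b)=x_b,\quad u(t)\in\Omega .
\end{equation}

\begin{corollary}\label{cor:cv}
Under the standing assumptions, suppose that $L_{uu}$ is negative definite and that $(x_b-x_0)/\int_0^bw$ is an interior point of $\Omega$. Then every bounded maximizer of \eqref{eq:cv} is continuous after a change on a null set, and it satisfies the conclusions of Theorems~\ref{thm:main} and~\ref{thm:sum}.
\end{corollary}

\begin{proof}
The terminal constraint reads $\int_0^bwu=y_0$, where $y_0=x_b-x_0$. Let $u$ be a maximizer. For $y\in(\int_0^bw)\,\Omega$, let $\Phi(y)$ be the supremum of $\mathcal J'[u](\tilde u-u)$ over all controls $\tilde u$ with values in $\Omega$ and $\int_0^bw\tilde u=y$. The function $\Phi$ is concave and never equals $-\infty$. By optimality, it vanishes at the interior point $y_0$. It is therefore finite and has a supergradient $-\nu$ at $y_0$. By \eqref{eq:dJ}, every control $\tilde u$ with values in $\Omega$ satisfies
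\[
\int_0^bw\,(L_u+SL_x+\nu)\cdot(\tilde u-u)\,dt\le0 .
\]
Hence $(x,\nu+SL_x,u)$ is an extremal. It is regular by Lemma~\ref{lem:opt}, and both theorems apply.
\end{proof}

\end{document}
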